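\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\dist}{dist}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\NN{\mathbb N}
\def\Am{\mathbb A_{\mathbb M}}
\def\ii{\mathrm i}
\def\dd{\mathrm d}
\def\ep{\varepsilon}
\def\ga{\gamma}
\def\la{\lambda}
\def\La{\Lambda}
\def\om{\omega}
\def\vt{\vartheta}
\def\V{\mathcal V}
\def\bm{\beta_{\min}}

\begin{document}
\title{Explicit strings of minimal decay and a sharp resonance free region under the total mass constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among Krein strings of length $\ell$ and total mass at most $m$, we look for those that have a resonance of a given frequency $\alpha$ with the least decay rate $\bm(\alpha)$. Karabash proved that optimal strings consist of finitely many point masses and found them for $|\alpha|\le(m\ell)^{-1/2}$. We integrate the optimality conditions for all frequencies. The masses and their positions are expressed through Jacobi elliptic functions, and their number is bounded explicitly. Then we prove that $\bm(\alpha)>C|\alpha|\exp(-2\la\sqrt{m\ell}\,|\alpha|)$ for all $\alpha$, where $\la=0.6627\ldots$ is the Laplace limit and $C$ is an explicit function of $m/\ell$. Both constants are sharp: the ratio of the two sides tends to $1$ as $\alpha\to\infty$, and the next asymptotic term is also found. For high frequencies we determine the number of masses and show that the optimizer is unique outside of a discrete sequence of frequencies. At each of these there are exactly two optimizers, and the Pareto frontier has a corner.
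\end{abstract}

\noindent MSC-classes: 49R05, 35B34, 34L15, 58E17, 33E05

\tableofcontents

\section{Introduction}

Let $\dd M$ be a finite nonnegative Borel measure on $[0,\ell]$, called a \emph{string}. A number $\om\in\CC\setminus\{0\}$ is a \emph{quasi-eigenvalue} (a resonance) of $\dd M$ if there is a nontrivial solution to
\begin{equation}\label{e problem}
-\frac{\dd^2y}{\dd M\dd x}=\om^2y,\qquad \partial_x^-y(0)=0,\qquad y(\ell)+\frac{\ii}{\om}\,\partial_x^+y(\ell)=0 .
\end{equation}
Writing $\om=\alpha-\ii\beta$, one calls $\alpha$ the frequency and $\beta$ the decay rate. We study the least decay rate $\bm(\alpha)$ that strings of total mass $\le m$ can produce at the frequency $\alpha$, and the strings that produce it.

This problem was posed by Karabash \cite{K14}. His main result is that every optimizer consists of finitely many point masses. He also showed that the optimal mode moves in $\CC$ along a billiard trajectory between the branches of a hyperbola, used this to reduce the problem to four real parameters, and solved it for $|\alpha|\le(m\ell)^{-1/2}$, where a single mass is optimal. Single masses are also the optimizers when the statical moment is constrained instead of the length \cite{K13}. To our knowledge, $\bm(\alpha)$, the number of masses, and the number of optimizers have not been determined for higher frequencies.

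Lower bounds on decay rates and their optimization go back to Harrell and Svirsky \cite{H82,HS86}. For cavities with pointwise bounds on the coefficient, Osting and Weinstein \cite{OW13} obtained an estimate of the form $\beta\ge c_1\exp(-c_2\alpha^2)$. Karabash, Koch, and Verbytskyi \cite{KKV20} connected the problem for such cavities with minimum-time control, and listed uniqueness of optimizers among the open questions. For point interactions in $\RR^3$, optimizers can form infinite families and optimal resonances can be multiple \cite{AK17}.

The present paper has three main results. Theorem \ref{t struct} gives the optimal strings \emph{in closed form for every frequency}. An optimizer with more than one mass is determined by an integer from an explicit finite range and by two real parameters that solve two explicit equations. It reaches both the mass and the length constraint and has fewer than $(\sqrt{m\ell}\,|\alpha|+3)/2$ masses. Optimal quasi-eigenvalues are always simple. The small-frequency result of \cite{K14} is the case when the range of the integer is empty.

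Theorem \ref{t bound} states that
\begin{equation}\label{e intro}
\bm(\alpha)>C_\rho\,|\alpha|\,e^{-2\la\sqrt{m\ell}\,|\alpha|}\qquad\text{for all }\alpha ,
\end{equation}
with the constants defined in (\ref{e const1})--(\ref{e const2}) below. Theorem \ref{t high} solves the problem for high frequencies. It shows that (\ref{e intro}) is an asymptotic equality and gives the oscillating second term. It also determines the number of masses and the number of optimizers, which is equal to two along a sequence of frequencies and to one elsewhere.

From \cite{K14} we use the existence and discreteness of optimizers (Theorem \ref{t K}). Our condition (\ref{e mult}) is a symmetric form of the hyperbola condition and the reflection law of \cite[Theorem 6.1]{K14}; we derive it anew. The step that goes further is to notice that this billiard is integrable. Its first integral is an analogue of the Joachimsthal integral for billiards in conics (cf.\ \cite{KT09}), and the resulting recurrence is of the type introduced by McMillan \cite{M71}, for which elliptic parametrization is classical. The proof of (\ref{e intro}) starts from the standard formula for the phase derivative of a Hermite--Biehler function \cite{dB68} and uses a verification function in the spirit of dynamic programming. It involves a system that switches between two shears. Maximal growth rates of switched systems on $\mathrm{SL}_2(\RR)$ were computed by Agrachev and Motta \cite{AM25}. We need a finite-time inequality with the exact constant and prove it directly.

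\medskip
\noindent\textbf{Notation.} The numbers $m,\ell>0$ are fixed. Constants in $O(\cdot)$ and $\asymp$ may depend on them. By $\CC_\pm$ we denote the open upper and lower half-planes, and $j\equiv j'$ means that $j-j'$ is even. Put $L_j:=m$ for odd $j$, $L_j:=\ell$ for even $j$, and
\begin{equation}\label{e const1}
\La:=\sqrt{m\ell}\,\alpha,\qquad \rho_j:=\sqrt{L_j/L_{j+1}},\qquad \rho:=\min\{\sqrt{m/\ell},\sqrt{\ell/m}\}.
\end{equation}
Let $\ga_*=1.1996\ldots$ be the positive root of $\ga\tanh\ga=1$, i.e., the only maximum point of $\ga/\cosh\ga$. Put
\begin{equation}\label{e const2}
\la:=\frac{\ga_*}{\cosh\ga_*}=\frac1{\sinh\ga_*}=0.6627\ldots,\qquad r:=\sqrt{1-\la^2\rho^2},\qquad C_\rho:=\frac{4\rho\,e^{r-2}}{\la(1+r)} .
\end{equation}
The Jacobi functions $\sn,\cn,\dn$ have modulus $k\in(0,1)$ and quarter period $K$. As usual, $k':=\sqrt{1-k^2}$ and $E(u):=\int_0^u\dn^2$.

\section{The optimization problem}

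The admissible family $\Am$ consists of the strings on $[0,\ell]$ with total mass $\le m$. The set of quasi-eigenvalues of $\dd M$ is denoted by $\Sigma(\dd M)$. It is the zero set of the entire function
\[
F(\om;\dd M):=\varphi(\ell)+\ii\om^{-1}\partial_x^+\varphi(\ell),
\]
where $\varphi$ solves the equation in (\ref{e problem}) with $\varphi(0)=1$, $\partial_x^-\varphi(0)=0$. A quasi-eigenvalue is \emph{simple} if it is a simple zero of $F$. The set $\Sigma(\dd M)$ lies in $\CC_-$ and is symmetric with respect to $\ii\RR$, see \cite{K14}. Put
\[
\bm(\alpha):=\inf\{\beta\ :\ \alpha-\ii\beta\in\Sigma(\dd M)\text{ for some }\dd M\in\Am\}.
\]
An admissible string is \emph{of minimal decay} (or \emph{optimal}) for $\alpha$ if $\alpha-\ii\bm(\alpha)$ is its quasi-eigenvalue.

\begin{thm}[{\cite[Proposition 5.1 and Theorem 5.2]{K14}}]\label{t K}
For each $\alpha\in\RR$, strings of minimal decay exist, and each of them is a finite sum of point masses.
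\end{thm}

For $\alpha=0$ the only optimizer is the mass $m$ placed at $\ell$, with the simple quasi-eigenvalue $-\ii/m$ \cite{K13,K14}. By symmetry, we assume from now on that $\alpha>0$.

\section{Properties of discrete strings}

Let $\dd M$ consist of positive masses $m_1,\dots,m_n$ placed at $a_1<\dots<a_n$. Its \emph{chain} is the tuple
\[
t=(t_1,\dots,t_N):=(m_1,\ a_2-a_1,\ m_2,\ \dots,\ m_n,\ \ell-a_n),
\]
where the last entry is omitted if $a_n=\ell$. So $N=2n-1$ if $a_n=\ell$, and $N=2n$ otherwise. A tuple of positive numbers is the chain of an admissible string exactly when
\begin{equation}\label{e constr}
\sum_{j\text{ odd}}t_j\le m,\qquad \sum_{j\text{ even}}t_j\le\ell .
\end{equation}
This string is unique, since the second sum equals $\ell-a_1$.

Define real polynomials $U_j=U_j(z;t)$ and the polynomial $\chi$ by
\begin{equation}\label{e rec}
U_0=0,\quad U_1=1,\quad U_{j+1}+U_{j-1}=zt_jU_j\quad(1\le j\le N),\qquad \chi:=U_{N+1}-\ii U_N .
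\end{equation}
By induction, $\varphi(a_j)=(-1)^{j-1}U_{2j-1}(\om)$ and $\partial_x^+\varphi(a_j)=(-1)^j\om U_{2j}(\om)$. Hence $F(\om)=(-\ii)^N\overline{\chi(\bar\om)}$, and
\[
\alpha-\ii\beta\in\Sigma(\dd M)\quad\Longleftrightarrow\quad\chi(\alpha+\ii\beta;t)=0 .
\]
Summation of (\ref{e rec}) gives the two Green identities
\begin{align}
\im(U_{j+1}\overline{U_j})&=\im z\,\sum_{i=1}^jt_i|U_i|^2\qquad(1\le j\le N),\label{e flux}\\
U_N\,\dd U_{N+1}-U_{N+1}\,\dd U_N&=\sum_{j=1}^NU_j^2\,\dd(zt_j),\label{e diff}
\end{align}
where the differentials are taken in $(z,t)$. By (\ref{e flux}), $U_1,\dots,U_{N+1}$ do not vanish in $\CC_+$. At a zero of $\chi$, the left side of (\ref{e diff}) equals $U_N\,\dd\chi$.

If $N=1$, the only zero of $\chi$ is purely imaginary. If $N=2$, then $\chi=z^2t_1t_2-\ii zt_1-1$ vanishes at $\alpha+\ii\beta$ exactly when
\begin{equation}\label{e one}
t=\Bigl(\frac{2\beta}{\alpha^2+\beta^2},\ \frac1{2\beta}\Bigr).
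\end{equation}
So the least decay rate produced by a single admissible mass is
\[
\beta_1(\alpha):=\min\{\beta\ge(2\ell)^{-1}\ :\ 2\beta\le m(\alpha^2+\beta^2)\}.
\]

\section{Calculation of optimizers for all frequencies}

By a \emph{triple} we mean $(\nu,k,\ga)$ with an integer $\nu\ge2$, a modulus $k\in(0,1)$, and $0<\ga<K/\nu$. Given a triple, put $N:=\nu+1$, $s:=\sn\ga$, $c:=\cn\ga$, $d:=\dn\ga$, and
\begin{gather*}
\ep:=\frac{kk's^2}{d^2},\qquad b:=2E(\ga)+\frac{cd}s-\frac{k^2sc}d,\qquad G(u):=2E(u)-\frac{\sn u\dn u}{\cn u},\\
S_j:=\frac{s\,[\,jb-G(j\ga)]}{d\,(1+\ep^2)},\qquad W(u):=k\cn u+\frac{\ii k'}{\cn u},\qquad Z:=\frac{W((\nu-1)\ga)}{W(\nu\ga)},\\
\tau_1:=S_1,\qquad\tau_j:=S_j-S_{j-2}\ \ (2\le j\le\nu),\qquad\tau_N:=\re Z,\\
\kappa:=\ep\re Z-\im Z,\qquad P:=\sum_{j\equiv N}\tau_j=S_{\nu-1}+\re Z,\qquad Q:=\sum_{j\equiv\nu}\tau_j=S_\nu .
\end{gather*}
We will see that $\kappa$ and all $\tau_j$ are positive. The \emph{chain of the triple} (for the frequency $\alpha$) is
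\begin{equation}\label{e chain}
t_j=\frac{\kappa\tau_j}{\alpha}\quad(j\equiv\nu),\qquad t_j=\frac{\tau_j}{\kappa\alpha}\quad(j\equiv N),\qquad 1\le j\le N .
\end{equation}
Both inequalities (\ref{e constr}) are equalities for this chain if and only if
\begin{equation}\label{e system}
PQ=\La^2,\qquad \kappa Q=\rho_\nu\La .
\end{equation}

\begin{thm}\label{t struct}
Let $\alpha>0$, and let $\mathcal T(\alpha)$ be the set of triples with $\nu<\La+1$ that satisfy (\ref{e system}).
\begin{itemize}
\item[(i)] $\bm(\alpha)$ is the least of the numbers $\beta_1(\alpha)$ and $\alpha\ep$, where $(\nu,k,\ga)$ runs through $\mathcal T(\alpha)$.
\item[(ii)] The chains of the optimal strings are exactly the following: the chains of the triples in $\mathcal T(\alpha)$ with $\alpha\ep=\bm(\alpha)$ and, if $\beta_1(\alpha)=\bm(\alpha)$, the chain (\ref{e one}) with $\beta=\beta_1(\alpha)$.
\item[(iii)] An optimal string with $n\ge2$ masses has total mass $m$, $a_1=0$, and $n<(\La+3)/2$. The entries $t_j$, $j<N$, of its chain satisfy $2t_1<t_3<t_5<\cdots$ and $t_2<t_4<\cdots$.
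\item[(iv)] $\alpha-\ii\bm(\alpha)$ is a simple quasi-eigenvalue of every optimal string.
\end{itemize}
\end{thm}

The proof is given in the next three subsections. For $\La\le1$ the set $\mathcal T(\alpha)$ is empty, and we recover \cite[Theorem 7.2]{K14}.

\subsection{Strings produced by triples}

\begin{lem}\label{l ell}
Let $0<\ga<K$. Put
\[
D_+:=1-k^2s^2\sn^2u,\qquad D_-:=\cn^2u-s^2\dn^2u,\qquad f(u):=\frac{2cd^2\cn^2u}{D_+D_-}.
\]
On $[0,K-\ga)$ the function $f$ is positive and strictly increasing, and
\begin{align}
W(u+\ga)+W(u-\ga)&=(1+\ii\ep)f(u)W(u),\label{e Wrec}\\
G(u+\ga)-G(u-\ga)&=2b-s^{-1}d\,(1+\ep^2)f(u).\label{e Grec}
\end{align}
If $0\le u<K$ and $\re[(1+\ii\ep)W(u)]>0$, then $u<K-\ga$.
\end{lem}

\begin{proof}
The addition theorems \cite[Sections 22.8 and 22.16]{NIST} give
\begin{gather*}
\cn(u+\ga)+\cn(u-\ga)=\frac{2c\cn u}{D_+},\qquad \cn(u+\ga)\cn(u-\ga)=\frac{D_-}{D_+},\\
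E(u+\ga)-E(u-\ga)=2E(\ga)-\frac{2k^2scd\sn^2u}{D_+}.
\end{gather*}
By the product formula, for $u\in[0,K)$ we have $D_->0$ exactly when $u<K-\ga$. Since $D_+=d^2+k^2s^2\cn^2u$ and $D_-=d^2\cn^2u-k'^2s^2$, the quotient $D_+D_-/\cn^2u$ is a strictly increasing function of $\cn^2u$. This proves the assertions about $f$. The same expressions give
\[
kD_-+\ii k'D_+=d^2(1+\ii\ep)W(u)\cn u .
\]
The real part of this identity yields the last assertion of the lemma. The identity also implies (\ref{e Wrec}), whose left side equals $2c\,(k/D_++\ii k'/D_-)\cn u$.

Note that $G=2E+(\ln\cn)'$. Differentiating the logarithm of the product formula in $\ga$, we get
\[
G(u+\ga)-G(u-\ga)=4E(\ga)-2scd\Bigl(\frac{k^2\sn^2u}{D_+}+\frac{\dn^2u}{D_-}\Bigr)
=2b-\frac{2c}{sd}\Bigl(\frac{d^2}{D_+}+\frac{k'^2s^2}{D_-}\Bigr).
\]
Here $k^2\sn^2u=(1-D_+)/s^2$ and $\dn^2u=(k'^2+k^2D_-)/d^2$ were used. Now (\ref{e Grec}) follows from $d^2D_-+k'^2s^2D_+=d^4(1+\ep^2)\cn^2u$.
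\end{proof}

Consider a triple. By (\ref{e Grec}) and since $G$ is odd,
\begin{equation}\label{e tau}
\tau_1=f(0)/2,\quad \tau_j=f((j-1)\ga)\ \ (2\le j\le\nu),\quad\text{and so}\quad 0<2\tau_1<\tau_2<\dots<\tau_\nu .
\end{equation}
On $[0,K)$, $\arg W$ strictly increases and takes values in $(0,\pi/2)$. Hence $\re Z>0>\im Z$, and $\tau_N,\kappa>0$. Put $W_j:=W((j-1)\ga)$ for $1\le j\le N$. Then (\ref{e Wrec}) and the equality $(1+\ii\ep)\tau_N=Z+\ii\kappa$ give
\begin{equation}\label{e Wj}
W_{j+1}+W_{j-1}=(1+\ii\ep)\tau_jW_j\quad(1\le j\le N),\qquad\text{where } W_0=0,\ \ W_{N+1}=\ii\kappa W_N .
\end{equation}
Multiplying by $\kappa$ the terms $W_j$ with $j\equiv N$, we obtain a multiple of the solution of (\ref{e rec}) for the chain (\ref{e chain}) and $z=\alpha(1+\ii\ep)$. For this solution $\chi=0$. Thus,
\begin{equation}\label{e conv}
\begin{gathered}
\text{the chain of a triple satisfying (\ref{e system}) defines}\\
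\text{an admissible string with the quasi-eigenvalue $\alpha-\ii\alpha\ep$.}
\end{gathered}
\end{equation}

\subsection{The multiplier rule and the first integral}

Let $t$ be the chain of an optimal string, so that $N\ge2$. Put $\beta:=\bm(\alpha)$, $z:=\alpha+\ii\beta$, and $\xi:=\arg z\in(0,\pi/2)$.

The point $(\beta,t)$ minimizes $\beta$ over $(0,\infty)^{N+1}$ subject to (\ref{e constr}) and $\chi(\alpha+\ii\beta;t)=0$. By the Fritz John multiplier rule \cite{MF67}, which needs no regularity of the constraints, there exist $\la_0,A_1,A_2\ge0$ and $q\in\CC$, not all zero, such that
\[
\la_0\,\dd\beta+\sum_{j=1}^NA_j\,\dd t_j=\im(q\,\dd\chi).
\]
Here $A_j$ is extended with period $2$, and $A_1$ (resp., $A_2$) vanishes if the first (resp., second) inequality in (\ref{e constr}) is strict. If $q=0$, then all the multipliers vanish, so $q\ne0$. By (\ref{e diff}), the numbers $V_j:=(qz/U_N)^{1/2}U_j$ satisfy
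\begin{equation}\label{e mult}
\im V_j^2=A_j\ge0,\qquad1\le j\le N .
\end{equation}
Since $V_2^2/V_1^2=z^2t_1^2\notin\RR$, we have $A_1+A_2>0$. In particular,
\begin{equation}\label{e active}
\text{for an optimal string, the inequalities (\ref{e constr}) cannot both be strict.}
\end{equation}
Moreover, $\im\sum t_jV_j^2>0$, and so $\partial_z\chi\ne0$ by (\ref{e diff}). This proves Theorem \ref{t struct} (iv).

\begin{lem}\label{l quadrant}
Let $N\ge3$. Then $A_1,A_2>0$. For one of the two choices of the square root in the definition of $V_j$, the angles $\vt_j:=\arg V_j$ satisfy
\[
0<\vt_1<\dots<\vt_N<\pi/2,\qquad \vt_j+\xi<\pi/2\quad(j<N).
\]
\end{lem}

\begin{proof}
Put $J_j:=\im(zV_jV_{j+1})$. For $2\le j<N$, (\ref{e rec}) and (\ref{e mult}) give
\[
0=\im(V_{j+1}^2-V_{j-1}^2)=t_j(J_j-J_{j-1}).
\]
So $J_1=\dots=J_{N-1}=:J$. Using (\ref{e rec}) once more, we get
\[
J=A_2/t_1=t_1\im(z^2V_1^2),\qquad 2J=t_j\im(z^2V_j^2)\quad(2\le j<N).
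\]
If $A_2=0$, then both $V_2^2$ and $z^2V_2^2$ are real, which is impossible. Hence $A_2>0$, $J>0$, and $\im(z^2V_j^2)>0$ for $1\le j<N$.

By (\ref{e mult}), each of $V_1,\dots,V_N$ lies in the closed first or third quadrant. Choose the square root so that $V_1$ lies in the first one. Suppose that $j<N$ and $\vt_j\in[0,\pi/2]$. Then $\im(z^2V_j^2)>0$ gives $0<\vt_j+\xi<\pi/2$, and $J_j>0$ excludes the third quadrant for $V_{j+1}$. Thus all $\vt_j$ belong to $[0,\pi/2]$. They strictly increase by (\ref{e flux}).

It remains to exclude the case $A_1=0$. In this case $\vt_1=0$ and $\vt_3=\pi/2$. So $N=3$ and $U_3=z^2t_1t_2-1$ is purely imaginary, i.e., $t_1t_2(\alpha^2-\beta^2)=1$ and $U_3=2\ii\alpha\beta t_1t_2$. The equation $\chi=0$ becomes $t_3=\ii/z+(2\ii\alpha\beta t_2)^{-1}$. Its imaginary part gives
\[
t_2=\frac{|z|^2}{2\alpha^2\beta}>\frac1{2\beta},\qquad\text{and then}\qquad t_1=\frac{2\beta}{|z|^2}\cdot\frac{\alpha^2}{\alpha^2-\beta^2}>\frac{2\beta}{|z|^2}.
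\]
Hence the chain (\ref{e one}) is also optimal and satisfies both inequalities (\ref{e constr}) strictly. This contradicts (\ref{e active}).
\end{proof}

\subsection{Proof of statements (i)--(iii) of Theorem \ref{t struct}}

We keep the notation of the previous subsection. If $N=2$, then $t$ has the form (\ref{e one}) and $\beta=\beta_1(\alpha)$. Let $N\ge3$ and $\nu:=N-1$. By Lemma \ref{l quadrant}, both constraints (\ref{e constr}) are equalities.

\emph{Step 1. The chain comes from a triple.} Put $k:=\cos\vt_1$ and
\[
\widetilde W_j:=V_j\sqrt{2kk'/A_j},\qquad\widetilde\tau_j:=\alpha t_j\sqrt{A_j/A_{j+1}},\qquad\widetilde\kappa:=\sqrt{A_N/A_{N+1}},\qquad\widetilde\ep:=\beta/\alpha .
\]
These numbers satisfy (\ref{e Wj}). Besides, $\im\widetilde W_j^2=2kk'$ for $1\le j\le N$, and $\widetilde W_1=k+\ii k'=W(0)$. The function $W$ maps $[0,K)$ onto the arc $\{w:\ \im w^2=2kk',\ \vt_1\le\arg w<\pi/2\}$. So $\widetilde W_2=W(\ga)$ for some $\ga\in(0,K)$. Comparing $\widetilde W_2=(1+\ii\widetilde\ep)\widetilde\tau_1\widetilde W_1$ with (\ref{e Wrec}) at $u=0$, we find $\widetilde\ep=\ep$ and $\widetilde\tau_1=f(0)/2$.

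Suppose that $2\le j\le\nu$, $u:=(j-1)\ga<K$, $\widetilde W_{j-1}=W(u-\ga)$, and $\widetilde W_j=W(u)$. Since $\vt_j+\xi<\pi/2$, Lemma \ref{l ell} gives $u+\ga<K$. The quadratic equation
\[
\im\bigl\{[(1+\ii\ep)\tau W(u)-W(u-\ga)]^2\bigr\}=2kk'
\]
for the real unknown $\tau$ has a positive leading coefficient and the root $\tau=0$. Both $\widetilde\tau_j$ and $f(u)$ are its positive roots. So $\widetilde\tau_j=f(u)$ and $\widetilde W_{j+1}=W(u+\ga)$.

By induction, $(\nu,k,\ga)$ is a triple, $\widetilde W_j=W_j$ for $j\le N$, and $\widetilde\tau_j=\tau_j$ for $j\le\nu$. The last equation in (\ref{e Wj}) reads $(1+\ii\ep)\widetilde\tau_N=Z+\ii\widetilde\kappa$, whence $\widetilde\tau_N=\tau_N$ and $\widetilde\kappa=\kappa$. Thus $t$ is the chain (\ref{e chain}), the system (\ref{e system}) holds, and $\beta=\alpha\ep$.

\emph{Step 2. The bound on $\nu$.} The numbers $X_j:=\sqrt{L_j}\,V_j$ satisfy $X_{j+1}+X_{j-1}=zt_j\rho_j^{-1}X_j$. Divide by $X_j$, take real parts, and sum over $j$. Since $X_0=0$ and $\re(X_{N+1}/X_N)=0$, we get
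\[
2\La=\sum_{j=1}^\nu\re\Bigl(\frac{X_{j+1}}{X_j}+\frac{X_j}{X_{j+1}}\Bigr)\ge2\sum_{j=1}^\nu\cos(\vt_{j+1}-\vt_j)>2(\nu-1).
\]
The last step uses $\cos\phi\ge1-2\phi/\pi$ on $[0,\pi/2]$ and $\vt_N-\vt_1<\pi/2$.

So the triple belongs to $\mathcal T(\alpha)$. Together with (\ref{e conv}) and Theorem \ref{t K}, this proves (i) and (ii). Statement (iii) follows from the equalities in (\ref{e constr}), from (\ref{e tau}), and from $n=\lfloor\nu/2\rfloor+1$. \qed

\section{The resonance free region}

\begin{thm}\label{t bound}
For all $m,\ell,\alpha>0$, one has $\bm(\alpha)>C_\rho\,\alpha\,e^{-2\la\La}$.
\end{thm}

The proof is given in Subsection \ref{ss bound}. Sharpness will follow from Theorem \ref{t high}.

\subsection{The verification function}

Define $\V$ on $[0,\infty)$ by
\[
\V(\la\sinh2u):=2u-\tanh u,\qquad u\ge0 .
\]
Then $\V(0)=0$ and $\V'(\la\sinh2u)=(2\la\cosh^2u)^{-1}>0$.

\begin{lem}\label{l V}
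For all $\mu\ge0$ and $x>0$,
\begin{align}
\V(x^2\mu+2x)&\le\V(\mu)+\la(x+1/x),\label{e V1}\\
\mu+\la/2&\le(\la e/2)\,e^{\V(\mu)}.\label{e V2}
\end{align}
\end{lem}

\begin{proof}
Fix $\mu$. The right side of (\ref{e V1}) minus the left side tends to $+\infty$ as $x\to0$ and as $x\to\infty$. So it suffices to show that this difference vanishes at each of its critical points. Write $x^2\mu+2x=\la\sinh2v$. At a critical point,
\[
\la^2(x^2-1)\cosh^2v=x(\la\sinh2v-x).
\]
Since $\la=1/\sinh\ga_*$, this equation factors as
\[
[x\cosh(v-\ga_*)-\cosh v]\,[x\cosh(v+\ga_*)+\cosh v]=0 .
\]
So $x=\cosh v/\cosh u$ with $u:=v-\ga_*$. Using $\la\sinh(v-u)=1$, we obtain
\[
\mu=\frac{\la\sinh2v-2x}{x^2}=\frac{2\cosh u}{\cosh v}(\la\sinh v\cosh u-1)=\la\sinh2u .
\]
Further, $x=\cosh\ga_*+\sinh\ga_*\tanh u$ and $1/x=\cosh\ga_*-\sinh\ga_*\tanh v$. Hence
\[
\la(x+1/x)=2\ga_*+\tanh u-\tanh v=\V(\la\sinh2v)-\V(\mu),
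\]
as required. To prove (\ref{e V2}), write $\mu=\la\sinh2u$ and note that
\[
e^{1+\V(\mu)}\ge e^{2u}(2-\tanh u)\ge e^{2u}+1\ge2\sinh2u+1 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t bound}}\label{ss bound}

\emph{Step 1. Reduction to a real path.} Let $t$ be the chain of an optimal string and $\beta:=\bm(\alpha)$. In this proof the polynomials $U_j$ are evaluated at the \emph{real} point $z=\alpha$. The polynomial $\chi$ has $N\ge2$ zeros $z_i$, all in $\CC_+$, and one of them is $\alpha+\ii\beta$. By (\ref{e diff}),
\[
\frac1\beta<\sum_i\frac{\im z_i}{|\alpha-z_i|^2}=\im\frac{\partial_z\chi(\alpha)}{\chi(\alpha)}=\frac{\sum_jt_jU_j^2}{U_N^2+U_{N+1}^2}.
\]
Put $X_j:=\sqrt{L_j}\,U_j$ and $\sigma_j:=\alpha t_j/\rho_j$. Then $X_{j+1}+X_{j-1}=\sigma_jX_j$, and
\begin{equation}\label{e ratio}
\sum_j\sigma_j\le2\La,\qquad\frac\alpha\beta<R:=\frac{\sum_j\sigma_jX_j^2}{\rho_N^{-1}X_N^2+\rho_NX_{N+1}^2}.
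\end{equation}
Consider the plane path $(x,y)$ that starts from $(X_1,0)$ and, on consecutive time intervals of lengths $\sigma_1,\dots,\sigma_N$, obeys
\[
\dot x=0,\ \ \dot y=x\quad(j\text{ odd}),\qquad\qquad\dot x=-y,\ \ \dot y=0\quad(j\text{ even}).
\]
Its next vertices are $(X_1,X_2)$, $(-X_3,X_2)$, $(-X_3,-X_4)$, and so on. The doubled swept area $\mathcal S:=\int(x\,\dd y-y\,\dd x)$ has the final value $\sum\sigma_jX_j^2$. The path avoids the origin, and its polar angle is nondecreasing.

\emph{Step 2. Crossing of quadrants.} Let $0=T_0<\dots<T_I$ be the first times at which the polar angle equals $0,\pi/2,\dots,I\pi/2$, with $I$ maximal. Let $\mu_i$ be the value of $\mathcal S/(x^2+y^2)$ at the time $T_i$.

Take the piece of the path from $T_i$ to $T_{i+1}$, or to the final time if $i=I$. Rotation by $\pi/2$ interchanges the two regimes. So, after a rotation and a dilation, this piece runs in the closed first quadrant from $(1,0)$ to a point $(p,q)$, with $x$ nonincreasing and $y$ nondecreasing. On this piece $x\le1$ and $y\le q$. Therefore
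\begin{equation}\label{e piece}
\text{its duration is }\ge q+\frac{1-p}q,\qquad\text{its doubled area is }\le q+q(1-p).
\end{equation}
(If $q=0$, then $p=1$, and the fraction is read as $0$.)

For $i<I$ we have $p=0$, and so $\mu_{i+1}\le(\mu_i+2q)/q^2$. Inequality (\ref{e V1}) with $x=1/q$ gives $\V(\mu_{i+1})-\V(\mu_i)\le\la(T_{i+1}-T_i)$. Since $\mu_0=0$, the number $\mu:=\mu_I$ satisfies $\V(\mu)\le\la T_I$. Applying (\ref{e piece}) to the last piece, we get
\begin{equation}\label{e last}
R\le\frac{\mu+q(2-p)}{\varrho p^2+q^2/\varrho},\qquad \V(\mu)+\la q+\la\frac{1-p}q\le2\la\La,
\end{equation}
where $\varrho=\rho$ or $\varrho=1/\rho$.

\emph{Step 3. The last piece.} Put $M_\rho:=(1+r)e^{1-r}/(2\rho)$. Since $(1+r)e^{-r}$ decreases on $[0,1]$, we have $M_\rho\ge1/\rho$. Since $1/C_\rho=(\la e/2)M_\rho$, it remains to prove that
\begin{equation}\label{e goal}
R\le(\la e/2)\,M_\rho\,e^{2\la\La}.
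\end{equation}

Let $q\le\la p/2$. Then $q(2-p)\le\la/2$ and $\la(1-p)/q\ge2(1-p)/p\ge-2\ln p$. So (\ref{e last}) and (\ref{e V2}) give
\[
R\le\frac{\mu+\la/2}{\rho p^2}\le\frac{\la e}{2\rho}\,e^{\V(\mu)-2\ln p}\le\frac{\la e}{2\rho}\,e^{2\la\La},
\]
and (\ref{e goal}) follows.

Let $q>\la p/2$. Put $w:=p/q\in[0,2/\la)$ and $\mu':=(\mu+2q)/q^2$. By (\ref{e V1}) and (\ref{e last}), $\V(\mu')\le2\la\La+\la w$. So (\ref{e V2}) gives
\[
R\le\frac{\mu'}{\varrho w^2+1/\varrho}\le\frac{\la e}2\,e^{2\la\La}g(w),\qquad g(w):=\frac{e^{\la w}}{\varrho w^2+1/\varrho}.
\]
If $w\le1$, then $g(w)\le\rho e^{\la w}/(\rho^2+w^2)$. The last function increases on $[0,w_-]$ and decreases on $[w_-,w_+]$, where $w_\pm=(1\pm r)/\la$ and $w_+>1$. Its value at $w_-$ is $M_\rho$.

If $1\le w\le2/\la$, then $g(w)\le\rho^{-1}e^{\la w}/(1+w^2)\le1/\rho$. Indeed, $\la w-\ln(1+w^2)$ is convex on $[1,2/\la]$, and it is negative at the endpoints because $\la<\ln2$ and $e^2<1+4/\la^2$. Thus $g(w)\le M_\rho$ in both cases, and (\ref{e goal}) is proved. \qed

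\section{The Pareto frontier for high frequencies}

Put $\mathcal N:=\{\nu\in\NN:\ \rho_\nu=\rho\}$. This is the set of odd numbers if $m<\ell$, of even numbers if $m>\ell$, and of all positive integers if $m=\ell$. Let $\Delta$ be its step, i.e., $\Delta=2$ if $m\ne\ell$ and $\Delta=1$ if $m=\ell$. Put
\[
\nu_*(\La):=(\la\La+1-r/2)/\ga_* .
\]

\begin{thm}\label{t high}
As $\alpha\to+\infty$,
\begin{equation}\label{e asympt}
\bm(\alpha)=C_\rho\,\alpha\,e^{-2\la\La}\Bigl[1+\frac{r^2+4\ga_*^4\dist^2(\nu_*(\La),\mathcal N)}{4\la\La}+O(\La^{-2})\Bigr].
\end{equation}
Moreover, there is an increasing sequence of frequencies $\alpha_\nu$, indexed by large $\nu\in\mathcal N$, such that
\begin{equation}\label{e switch}
\nu_*(\sqrt{m\ell}\,\alpha_\nu)=\nu+\Delta/2+O(1/\nu)
\end{equation}
and the following statements hold for all large $\nu\in\mathcal N$.
\begin{itemize}
\item[(i)] For $\alpha_{\nu-\Delta}<\alpha<\alpha_\nu$, the optimal string is unique. Its chain has $\nu+1$ entries, so it consists of $\lfloor\nu/2\rfloor+1$ masses.
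\item[(ii)] For $\alpha=\alpha_\nu$, there are exactly two optimal strings. Their chains have $\nu+1$ and $\nu+\Delta+1$ entries.
\item[(iii)] On $[\alpha_{\nu-\Delta},\alpha_\nu]$, the function $\bm$ is real-analytic and strictly decreasing. Its one-sided derivatives at $\alpha_\nu$ are different.
\end{itemize}
In particular, for large $\alpha$, optimal strings have a mass at $x=\ell$ if $m>\ell$, and have none there if $m<\ell$.
\end{thm}

The rest of this section contains the proof. We construct solutions of (\ref{e system}) with $k$ close to $1$, show that all optimizers are among them, and compare their decay rates.

\subsection{The case when the elliptic functions degenerate}

For a triple, we replace the parameter $k$ by $\theta\in(0,\pi/2)$ defined by
\[
k'=4e^{-2\nu\ga}\tan\theta .
\]
We compare $P,Q,\kappa,\ep$ with the elementary functions
\begin{align*}
Q^0&:=\nu\cosh\ga-\sinh\ga,&P^0&:=Q^0+\sinh\ga\cos2\theta,\\
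\kappa^0&:=\sinh\ga\sin2\theta,&\ep^0&:=4e^{-2\nu\ga}\sinh^2\ga\,\tan\theta .
\end{align*}

\begin{lem}\label{l approx}
Let $0<g_1<g_2$ and $B>0$. For large $\nu$, each pair $(\ga,\theta)$ with $g_1\le\ga\le g_2$ and $\nu^{-B}\le\tan\theta\le\nu^B$ corresponds to a triple. Uniformly on this set, the differences $P-P^0$, $Q-Q^0$, $\kappa-\kappa^0$, $\ln\ep-\ln\ep^0$ and their first derivatives in $\ga$ and $\theta$ are $O(e^{-g_1\nu})$.
\end{lem}

This lemma is proved in the Appendix. Eliminating $\nu$ from the definition of $\ep^0$, we get
\begin{equation}\label{e H}
\begin{gathered}
\ln\ep^0=-\frac{\ga}{\cosh\ga}(P^0+Q^0)+H(\ga,\theta),\\
H(\ga,\theta):=\ln(4\sinh^2\ga\,\tan\theta)-(2-\cos2\theta)\,\ga\tanh\ga .
\end{gathered}
\end{equation}
Put $\theta_*:=\frac12\arcsin(\la\rho)\in(0,\pi/4)$. Then $\cos2\theta_*=r$ and
\begin{equation}\label{e H*}
H(\ga_*,\theta_*)=\ln C_\rho,\qquad\partial_\theta H(\ga_*,\theta)=2\cos^22\theta/\sin2\theta .
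\end{equation}
In particular, $H(\ga_*,\cdot)$ is strictly increasing on $(0,\pi/2)$.

\subsection{Branches of candidates}\label{ss branch}

Consider first the model system
\begin{equation}\label{e model}
P^0Q^0/\La^2=1,\qquad\kappa^0Q^0/\La=\rho ,
\end{equation}
in which $\nu$ may be any real number. It is analytic in $\ga$, $\theta$, $x:=\nu/\La$, and $h:=1/\La$. For $h=0$ it reads
\[
x^2\cosh^2\ga=1,\qquad x\cosh\ga\sinh\ga\sin2\theta=\rho .
\]
For $h=0$ and $x=x_*:=1/\cosh\ga_*$, it has the solution $(\ga_*,\theta_*)$. The Jacobian matrix in $(\ga,\theta)$ at this point is triangular and invertible.

By the contraction proof of the implicit function theorem, there exist a closed disc $\mathcal U$ centered at $(\ga_*,\theta_*)$ and $\delta>0$ with the following property. For $|x-x_*|<\delta$ and $|h|<\delta$, system (\ref{e model}) is equivalent to the fixed point equation for a $\frac14$-contraction of $\mathcal U$ into the concentric disc of half the radius. Its unique solution $(\ga^0,\theta^0)\in\mathcal U$ is analytic in $(x,h)$. Let $\Theta^0(\nu,\La)$ be the value of $\ln\ep^0$ at this solution.

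Now let $\La$ be large, and let
\begin{equation}\label{e window}
\nu\in\mathcal N,\qquad|\nu/\La-x_*|<\delta .
\end{equation}
By Lemma \ref{l approx}, system (\ref{e system}), normalized as in (\ref{e model}), is a perturbation of (\ref{e model}) that is exponentially small together with its first derivatives in $(\ga,\theta,\La)$. So it also has exactly one solution in $\mathcal U$. This solution is real-analytic in $\La$ and is exponentially close to $(\ga^0,\theta^0)$. By implicit differentiation, the $\La$-derivatives of the two solutions are exponentially close as well. Let $\Theta_\nu(\La)$ be the value of $\ln\ep$ at the exact solution. Then, with some $c_0>0$,
\begin{equation}\label{e close}
\Theta_\nu(\La)-\Theta^0(\nu,\La)=O(e^{-c_0\La}),\qquad\Theta_\nu'(\La)-\partial_\La\Theta^0(\nu,\La)=O(e^{-c_0\La}).
\end{equation}

The derivatives of $\Theta^0$ can be found exactly. On solutions of (\ref{e model}), $P^0=\kappa^0\La/\rho$ and $Q^0=\rho\La/\kappa^0$. Hence
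\[
\dd(P^0+Q^0)=(P^0+Q^0)\,\dd\ln\La+(P^0-Q^0)\,\dd\ln\kappa^0 .
\]
Inserting the definitions of $P^0$, $Q^0$, and $\kappa^0$, we obtain
\[
\frac{P^0+Q^0}{\sinh\ga}\,\dd\ln\La=2\coth\ga\,\dd\nu+2(\nu-\coth\ga)\,\dd\ga-\frac{2\,\dd\theta}{\sin2\theta}=2(\coth\ga-\ga)\,\dd\nu-\dd\ln\ep^0 .
\]
Therefore
\begin{equation}\label{e der1}
\partial_\nu\Theta^0=2(\coth\ga^0-\ga^0)=:\psi(x,h),\qquad\partial_\La\Theta^0=-\frac{P^0+Q^0}{\La\sinh\ga^0}\le-\frac2{\sinh\ga^0}.
\end{equation}
Since $\cosh\ga^0(x,0)=1/x$, we have $\psi(x_*,0)=0$ and $\partial_x\psi(x_*,0)=2\ga_*^4/\la$. Decreasing $\delta$ if necessary, we get, for large $\La$,
\begin{equation}\label{e der2}
\partial_\nu^2\Theta^0\asymp\La^{-1},\qquad-\partial_\La\partial_\nu\Theta^0\asymp\La^{-1},\qquad\partial_\nu^3\Theta^0=O(\La^{-2}),
\end{equation}
where the first two quantities are positive.

So $\Theta^0(\cdot,\La)$ has a unique minimum point $\hat\nu$, and $\hat\nu/\La=x_*+O(h)$. At this point $\ga^0=\ga_*$ by (\ref{e der1}), $\theta^0=\theta_*+O(h)$, and $P^0-Q^0=r/\la+O(h)$. Now (\ref{e model}) gives
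\begin{gather*}
P^0+Q^0=2\La+\frac{r^2h}{4\la^2}+O(h^2),\qquad Q^0=\La-\frac r{2\la}+O(h),\\
\ln\frac{\sin2\theta^0}{\sin2\theta_*}=\ln\frac\La{Q^0}=\frac{rh}{2\la}+O(h^2).
\end{gather*}
The formula for $Q^0$ means that
\begin{equation}\label{e hatnu}
\hat\nu=\nu_*(\La)+O(1/\La).
\end{equation}
By (\ref{e H*}), the derivative of $H(\ga_*,\theta)$ with respect to $\ln\sin2\theta$ equals $r$ at $\theta_*$. So (\ref{e H}) yields $\Theta^0(\hat\nu,\La)=-2\la\La+\ln C_\rho+r^2h/(4\la)+O(h^2)$. Taylor's formula and (\ref{e close}) now show that, for $\nu\in\mathcal N$ with $\nu=\nu_*(\La)+O(1)$,
\begin{equation}\label{e Theta}
\Theta_\nu(\La)=-2\la\La+\ln C_\rho+\frac{r^2+4\ga_*^4(\nu-\nu_*(\La))^2}{4\la\La}+O(\La^{-2}).
\end{equation}
In particular, (\ref{e conv}) implies
\begin{equation}\label{e upper}
\ln(\bm(\alpha)/\alpha)\le-2\la\La+\ln C_\rho+O(1/\La).
\end{equation}

\subsection{Localization of optimizers}

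\begin{lem}\label{l loc}
For large $\alpha$, every optimal string comes from a triple that satisfies (\ref{e system}), (\ref{e window}), and $(\ga,\theta)\in\mathcal U$.
\end{lem}

\begin{proof}
Take any sequence of frequencies $\alpha\to\infty$ and any corresponding optimal strings. It suffices to prove that the assertion holds eventually along this sequence. By (\ref{e upper}), $\beta:=\bm(\alpha)$ is exponentially small.

\emph{Step 1. $N\to\infty$.} Let $z=\alpha+\ii\beta$. Running (\ref{e rec}) backwards from $U_{N+1}=\ii U_N$, we get $|U_j|\le[1+|z|(m+\ell)]^N|U_N|$. Then (\ref{e flux}) gives $1\le\beta(m+\ell)[1+|z|(m+\ell)]^{2N}$, and so $N\to\infty$. By Theorem \ref{t struct}, the string comes from a triple in $\mathcal T(\alpha)$ with $\nu\to\infty$ and $\ep=O(e^{-2\la\La})$. We use the numbers $W_j$ of (\ref{e Wj}) and the angles $\vt_j=\arg W_j$ of Lemma \ref{l quadrant}. Note that $|W_j|^2=\sin2\vt_1/\sin2\vt_j$ for $1\le j\le N$.

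\emph{Step 2. Polynomial bounds.} The number $W_3/W_1=(1+\ii\ep)^2\tau_1\tau_2-1$ has a positive real part, so $\tau_1\tau_2>1$. By (\ref{e tau}), $\tau_2>1$ and
\begin{equation}\label{e PQlow}
\La\ge\min\{P,Q\}\ge\tau_2(\nu-2)/2 .
\end{equation}
Together with (\ref{e system}), this gives $P,Q\le\La^2$, $\tau_1\ge1/\La$, and $\kappa\ge\rho/\La$.

Since $\vt_2=\vt_1+\xi$ belongs to $(\xi,\pi/2-\xi)$, we have $\sin2\vt_2>\sin2\xi=2\ep/(1+\ep^2)$. Since $|W_2|^2=(1+\ep^2)\tau_1^2$, we get
\[
\sin2\vt_1=|W_2|^2\sin2\vt_2\ge2\ep\La^{-2}.
\]
On the other hand, $|W_j|\le\max\{1,|W_N|\}$ for $j\le N$, because the angles $\vt_j$ increase. The identity (\ref{e flux}), written for the recurrence (\ref{e Wj}), gives
\[
\kappa|W_N|^2=\ep\sum_j\tau_j|W_j|^2\le2\ep\La^2\max\{1,|W_N|^2\}.
\]
As $\ep$ is exponentially small, it follows that
\[
\sin2\vt_1\le|W_N|^2\le2\ep\La^3/\rho,\qquad\sin2\vt_N=|W_N|^{-2}\sin2\vt_1\ge\rho\La^{-5}.
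\]
Since $\vt_1<\vt_N$, the number $k'=\sin\vt_1$ is exponentially small.

\emph{Step 3. Lemma \ref{l approx} is applicable.} For $0\le u<K$, define $v(u)\ge0$ by $\cosh v=1/\cn u$. Then
\begin{equation}\label{e v}
v'=\sqrt{1+k'^2\sinh^2v},\quad v(0)=0,\quad\cn u=\frac1{\cosh v},\quad\sn u=\tanh v,\quad\dn u=\frac{v'}{\cosh v}.
\end{equation}
Put $v_N:=v(\nu\ga)$, so that $\tan\vt_N=(k'/k)\cosh^2v_N$. From $\nu\ga=\int_0^{v_N}(1+k'^2\sinh^2v)^{-1/2}\dd v$ and Step 2 we get
\[
0\le v_N-\nu\ga\le k'^2\sinh^2v_N\le k'\tan\vt_N\to0 .
\]
Besides, $\cosh v_N\ge k/|W_N|$. Hence $\nu\ga\ge\la\La-O(\ln\La)$ and $\tan\theta/\tan\vt_N\to1$. In particular, $|\ln\tan\theta|\le6\ln\La$. Since $\nu<\La+1$, we also have $\ga\ge\la/2$.

Next, $v'(\ga)\to1$ and $v(\ga)\ge\ga$, and therefore
\[
\tau_2>\frac1{\tau_1}=\frac c{d^2}=\frac{\cosh v(\ga)}{v'(\ga)^2}\ge\frac{\cosh\ga}2 .
\]
By (\ref{e PQlow}), $\nu\cosh\ga=O(\La)=O(\nu\ga)$. So $\ga$ is bounded and $\nu\asymp\La$. Thus Lemma \ref{l approx} applies with fixed $g_1,g_2,B$.

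\emph{Step 4. Identification of the limit.} Lemma \ref{l approx} gives $P-Q=O(1)$. Then (\ref{e system}) implies $P+Q=2\La+O(1/\La)$ and
\begin{equation}\label{e kap}
\sinh\ga\sin2\theta=\rho_\nu+O(1/\La).
\end{equation}
So $\theta$ stays in a compact subset of $(0,\pi/2)$, and $H(\ga,\theta)$ is bounded. Comparing (\ref{e H}) with (\ref{e upper}), we obtain
\[
2\La\Bigl(\la-\frac\ga{\cosh\ga}\Bigr)+H(\ga,\theta)\le H(\ga_*,\theta_*)+O(1/\La).
\]
The first term is nonnegative. It follows that $\ga\to\ga_*$ and, by the strict monotonicity of $H(\ga_*,\cdot)$, that $\limsup\theta\le\theta_*<\pi/4$. But (\ref{e kap}) gives $\sin2\theta=\la\rho_\nu+o(1)$, and $\la\rho_\nu\ge\la\rho=\sin2\theta_*$. Therefore $\theta\to\theta_*$, and eventually $\rho_\nu=\rho$. Finally, $Q/\La\to1$ implies $\nu/\La\to x_*$.
\end{proof}

\subsection{Proof of Theorem \ref{t high}}

Let $\La$ be large. By Lemma \ref{l loc} and (\ref{e conv}), $\ln(\bm(\alpha)/\alpha)$ is the minimum of $\Theta_\nu(\La)$ over the integers $\nu$ satisfying (\ref{e window}). Each such $\nu$ gives exactly one solution of (\ref{e system}) in $\mathcal U$. So optimal strings are in one-to-one correspondence with the minimizing values of $\nu$.

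Put $Y_\nu:=\Theta_{\nu+\Delta}-\Theta_\nu$. By (\ref{e close}) and (\ref{e der2}), wherever these functions are defined,
\[
Y_{\nu+\Delta}(\La)>Y_\nu(\La),\qquad Y_\nu'(\La)<0,\qquad Y_\nu(\La)=\Delta\,\partial_\nu\Theta^0(\nu+\Delta/2,\La)+O(\La^{-2}).
\]
By the last formula, (\ref{e der2}), and (\ref{e hatnu}), there is a constant $C$ such that $Y_\nu(\La)$ has the sign of $\nu+\Delta/2-\nu_*(\La)$ whenever the modulus of this number exceeds $C/\La$. Hence, for large $\nu\in\mathcal N$, the function $Y_\nu$ has exactly one zero $\La_\nu$. The frequencies $\alpha_\nu:=\La_\nu/\sqrt{m\ell}$ satisfy (\ref{e switch}), and so they increase for large $\nu$.

If $\La_{\nu-\Delta}<\La<\La_\nu$, then $Y_{\nu-\Delta}(\La)<0<Y_\nu(\La)$. Since $Y_\nu$ increases with $\nu$, the only minimizing index is $\nu$. If $\La=\La_\nu$, then $Y_{\nu-\Delta}<0=Y_\nu<Y_{\nu+\Delta}$, and the minimizing indices are exactly $\nu$ and $\nu+\Delta$. This proves (i) and (ii).

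On $[\alpha_{\nu-\Delta},\alpha_\nu]$ we thus have $\bm(\alpha)=\alpha\exp\Theta_\nu(\La)$. This function is real-analytic. Its derivative is negative by (\ref{e close}) and (\ref{e der1}). The one-sided derivatives at $\alpha_\nu$ differ because $Y_\nu'(\La_\nu)\ne0$. This proves (iii).

By (\ref{e switch}), on the same interval $|\nu-\nu_*(\La)|=\dist(\nu_*(\La),\mathcal N)+O(1/\La)$. So (\ref{e Theta}) gives (\ref{e asympt}). \qed

\section{Concluding remarks}

\textbf{1. The shape of optimizers for high frequencies.} For the optimal triples, Subsection \ref{ss branch} and (\ref{e switch}) give $\ga=\ga_*+O(1/\La)$ and $\kappa=\rho+O(1/\La)$. Together with (\ref{e chain}) and formula (\ref{e Sj}) below, this shows that, uniformly in $2\le j<N$,
\[
t_j=\frac{\rho_j}{\la\alpha}\Bigl[2\ga_*-\tanh(j\ga_*)+\tanh((j-2)\ga_*)+O(1/\La)\Bigr].
\]
So, away from its ends, an optimal string is close to a periodic one. The masses of the periodic string are $(2\ga_*/\la)\sqrt{m/\ell}\,/\alpha$ and its period is $(2\ga_*/\la)\sqrt{\ell/m}\,/\alpha$, where $2\ga_*/\la=3.620\ldots$. By Theorem \ref{t struct} (iii), the optimal string is never exactly periodic.

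\medskip\noindent
\textbf{2. Strings with densities.} Let $\mathbb A_1$ be the set of absolutely continuous strings in $\Am$. There are no optimizers over $\mathbb A_1$ \cite[Theorem 5.3]{K14}. However, for large $\alpha$ the infimum of the decay rate over $\mathbb A_1$ equals $\bm(\alpha)$. So (\ref{e intro}) is sharp, and (\ref{e asympt}) holds, for the $L^1$-problem as well.

Indeed, Subsection \ref{ss branch} includes an optimal string in a continuous family $\dd M_a\in\Am$, $|a-\alpha|\le\delta_1$, with quasi-eigenvalues $\om(a)$ such that $\re\om(a)=a$. For small $\delta_1$ they are simple by Theorem \ref{t struct} (iv). For $0<\sigma<1$, spread each mass uniformly from its position $x$ over the interval $[(1-\sigma)x,(1-\sigma)x+\sigma\ell]$. The resulting strings belong to $\mathbb A_1$ and depend weakly* continuously on $(a,\sigma)$ up to $\sigma=0$. The function $F(\om;\dd M)$ is weakly* continuous on $\Am$, locally uniformly in $\om$, by the Arzel\`a--Ascoli theorem applied to the Volterra equation for $\varphi$. By Rouch\'e's theorem, for small $\sigma$ these strings have quasi-eigenvalues $\om(a,\sigma)$ that are continuous in $(a,\sigma)$, with $\om(a,0)=\om(a)$. The intermediate value theorem gives $a_\sigma$ with $\re\om(a_\sigma,\sigma)=\alpha$. As $\sigma\to0$, we have $a_\sigma\to\alpha$ and $\om(a_\sigma,\sigma)\to\alpha-\ii\bm(\alpha)$.

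\medskip\noindent
\textbf{3. Intermediate frequencies.} Theorems \ref{t struct} and \ref{t bound} hold for all frequencies, but we have not estimated the frequency from which Theorem \ref{t high} applies. Below it, one still has to compare the solutions of (\ref{e system}) for the finitely many integers $2\le\nu<\La+1$. We do not know whether more than two optimizers can coexist there.

\section{Appendix: the proof of Lemma \ref{l approx}}

Fix real $\ga_0\in[g_1,g_2]$ and $\eta_0\in[\nu^{-B},\nu^B]$. Let $\ga$ and $\eta$ (which stands for $\tan\theta$) vary in the complex discs
\[
|\ga-\ga_0|<(2\nu)^{-1},\qquad|\eta-\eta_0|<\eta_0/2 .
\]
Put $k':=4\eta e^{-2\nu\ga}$ and $k:=\sqrt{1-k'^2}$. Let $u$ vary in the rectangle
\[
\Pi:=\{-1<\re u<\nu\ga_0+1,\ |\im u|<1\},
\]
which contains the points $j\ga$, $0\le j\le\nu$. We call a function \emph{negligible} if it is holomorphic in these variables and bounded by $C\nu^Ce^{-2g_1\nu}$, where $C$ depends only on $g_1,g_2,B$. For instance, $k'$ and $k-1$ are negligible.

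If $u\in\Pi$ and $|v-u|\le1/4$, then
\[
|k'|^2\bigl(|\sinh v|^2+|\cosh v|^2\bigr)\le C\eta_0^2e^{-2\nu\ga_0}.
\]
So, for large $\nu$, the map $v\mapsto\int_0^u(1+k'^2\sinh^2v)^{1/2}$ is a contraction on the set of holomorphic functions with $\sup|v-u|\le1/4$. Its fixed point solves the differential equation in (\ref{e v}), and $v-u$ and $v'-1$ are negligible. For real parameters the solution of this equation blows up at $u=K$. Hence $\nu\ga<K$, and we indeed have a triple.

Since $|\im v|\le5/4<\pi/2$, formulas (\ref{e v}) show that
\[
\cn u\cosh u-1,\qquad\dn u\cosh u-1,\qquad\sn u-\tanh u
\]
are negligible. Then so are $E(u)-\tanh u$, $G(u)-\tanh u$, $b-\coth\ga$, $\ep$, and $\ln(\ep/\ep^0)$. Consequently,
\begin{equation}\label{e Sj}
S_j-[\,j\cosh\ga-\sinh\ga\tanh(j\ga)]\quad\text{is negligible for }0\le j\le\nu .
\end{equation}
For $j=\nu-1$ and $j=\nu$, the difference $\tanh(j\ga)-1$ is negligible too.

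Put $W_\pm(u):=k\cn u\pm\ii k'/\cn u$ and $Z_\pm:=W_\pm((\nu-1)\ga)/W_\pm(\nu\ga)$. Up to a negligible relative error in each of the two summands,
\[
W_\pm(\nu\ga)=2e^{-\nu\ga}(1\pm\ii\eta),\qquad W_\pm((\nu-1)\ga)=2e^{-\nu\ga}(e^\ga\pm\ii\eta e^{-\ga}).
\]
Since $|\arg\eta|<\pi/6$, we have $|1\pm\ii\eta|\ge(1+|\eta|)/2$. So $Z_\pm$ differs by a negligible function from the bounded function
\[
\frac{e^\ga\pm\ii\eta e^{-\ga}}{1\pm\ii\eta}=\cosh\ga+e^{\mp2\ii\theta}\sinh\ga .
\]
The functions $(Z_++Z_-)/2$ and $(Z_+-Z_-)/(2\ii)$ are holomorphic extensions of $\re Z$ and $\im Z$. Together with (\ref{e Sj}), this shows that $P-P^0$, $Q-Q^0$, and $\kappa-\kappa^0$ are negligible.

By the Cauchy estimates at $(\ga_0,\eta_0)$, differentiation in $\ga$ or $\theta$ costs at most a power of $\nu$. Since $\nu^Ce^{-2g_1\nu}=O(e^{-g_1\nu})$, the lemma follows. \qed

\end{document}
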